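# Size-Independent Depth for Deep Distributed Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolded distributed solvers for quadratic programming (QP) are trained on small networks and then run, at the same depth, on much larger ones. Hard constraints can carry influence across a whole network, so it is not evident that a fixed depth can suffice. We determine the required depth up to a logarithmic factor. For strongly convex QPs with bounded local data, network degree $\Delta$ and strict feasibility margin $\gamma$, one explicit shared feedback policy brings the DistributedQP algorithm of Saravanos et al. to mean-square error $\varepsilon$ in $O(\log\Delta/(\gamma^2\varepsilon))$ layers. This holds for every topology and every network size. Conversely, for $\varepsilon\ge\Delta^{-c/\gamma}$, no distributed algorithm can improve on this depth by more than a factor $O(\log(\gamma^{-1}\log\Delta))$, even with unlimited messages and computation. With the best constant penalties, DistributedQP needs $\Delta^{\Omega(1/\gamma)}$ layers on the same class. Finally, we prove PAC-Bayes bounds that certify arbitrary learned shared policies on large networks from training problems on small ones.

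## 1 Introduction

Large quadratic programs in control, estimation and resource allocation often consist of many small problems coupled through shared variables. The Alternating Direction Method of Multipliers (ADMM) solves them by alternating local computation with communication between neighbors. Its cost is therefore governed by the number of rounds, which depends strongly on the penalty parameters.

Saravanos et al. (2025) introduced DistributedQP, a consensus version of OSQP (Stellato et al., 2020), and unfolded it into the architecture DeepDistributedQP, whose penalties come from learned policies. In their experiments, a policy shared by all nodes and trained on 10 to 20 nodes remains effective on up to 5,000 nodes at the same depth. Their theory does not address this finding. The convergence statement is asymptotic, and the generalization bound concerns the training distribution, hence the training size.

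The obstacle is that one constraint may have to resist the costs of many distant nodes. Its multiplier is then very large, and ADMM with a common penalty builds it up slowly. The same effect makes the training label at a node depend on distant data. An explanation of scalability must therefore establish how local the solution is, and whether a penalty policy can exploit that locality.

**Contributions.** We answer both questions without assumptions on active sets, Hoffman constants or the growth of the network.

- First, we give a **shared feedback policy** with error $O((1+\mathcal E)/K)$ after $K$ layers. Here $\mathcal E$ is the network average of $m\log(1+m)$ over the sizes $m$ of the optimal multipliers (Theorem 1).
- Second, we prove that a feasibility margin forces $\mathcal E=O(\gamma^{-2}\log\Delta)$. The resulting **depth is independent of the network size** (Theorem 2).
- Third, we prove a **nearly matching lower bound for all distributed algorithms**, jointly in the degree, margin and accuracy (Theorem 3). We also prove exponential lower bounds for penalties common to all nodes (Theorem 4).
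- Finally, we obtain **generalization bounds across network sizes** for arbitrary learned shared policies (Theorem 5).

## 2 Related Work

**Adaptive and learned ADMM.** The classical ergodic bound involves the squared norm of the optimal multipliers (He and Yuan, 2012). Analyses of varying penalties usually treat adaptation as a perturbation to be controlled (He et al., 2000; Xu et al., 2017; Lin et al., 2026). Zaupa and Johansson (2026) prove that per-constraint adaptation accelerates ADMM after the active set is identified, assuming full row rank. Further learned architectures appear in Oshin et al. (2025) and Kuperman et al. (2026). These works do not bound depth uniformly over constrained networks. The idea of tying curvature to multiplier size comes from the exponential multiplier method (Tseng and Bertsekas, 1993) and area convexity (Sherman, 2017).

**Locality in optimization.** Exponential decay of sensitivity is known under uniform regularity conditions (Rebeschini and Tatikonda, 2019; Shin et al., 2022), which a feasibility margin does not imply. Kuhn et al. (2016) give upper and lower bounds for packing and covering programs. Dinitz and Nazari (2017) treat a further convex class, with a round count that grows with the network size. For max-min linear programs, no size-independent approximation scheme exists on general bounded-degree networks (Floréen et al., 2011). To our knowledge, ours are the first nearly tight size-independent bounds for QPs with constraints of arbitrary sign. Our lower bound starts from a graph construction of Kapralov et al. (2020).

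**Size generalization.** Comparing distributions of neighborhoods is an established tool for graph neural networks (Yehudai et al., 2021; Wang et al., 2026), and Le and Weber (2026) study the transfer of combinatorial optima. Applying this tool to constrained QPs requires a quantitative locality theorem for their solutions. Theorems 1 and 2 provide it.

## 3 Distributed Quadratic Programming

### 3.1 Problem Formulation

Node $i\in\{1,\dots,N\}$ *holds* $n_i$ coordinates of a global variable $w$, selected by a matrix $G_i$. Every coordinate has a holder. We consider

$$
\min_w\ F(w)=\sum_i f_i(G_iw)\quad\text{s.t.}\quad A_iG_iw\in\mathcal C_i\ \text{ for all }i, \tag{1}
$$

where $f_i(x)=\frac12x^\top Q_ix+q_i^\top x$. As in OSQP, $\mathcal C_i$ is a product of closed intervals. Two nodes are adjacent if they hold a common variable, and distances and degrees refer to this graph. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C,c>0$ for absolute constants.

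**Assumption 1 (Local normalization).** Problem (1) is feasible. For some $d\ge1$ and $\sigma\ge0$, every node satisfies

$$
n_i\le d,\qquad \sigma I\preceq Q_i\preceq I,\qquad |q_i|\le1,\qquad A_i^\top A_i\succeq I,\qquad \mathcal C_i\subseteq\{s:|s|\le1\}.
$$

Any feasible convex QP with known variable bounds can be put in this form. One appends the bounds as identity rows, closes one-sided rows with redundant bounds, and rescales the variables and the cost. The scale factors depend only on the magnitude of the local data.

Let $w^*$ be a solution. Since the constraints are polyhedral, there are multipliers $\lambda_i^*$, normal to $\mathcal C_i$ at $s_i^*=A_iG_iw^*$, such that

$$
\sum_iG_i^\top\big(\nabla f_i(G_iw^*)+A_i^\top\lambda_i^*\big)=0. \tag{2}
$$

With $m_i=\|A_i\|\,|\lambda_i^*|$, define the error and the *multiplier entropy* by

$$
\operatorname{err}(w)=\frac1N\sum_i|G_i(w-w^*)|^2,\qquad \mathcal E=\frac1N\sum_i m_i\ln(1+m_i).
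$$

If the multipliers are not unique, we choose them to minimize $\mathcal E$.

**Definition 1 (Margin).** An instance has margin $\gamma\in(0,1]$ if there is a point $w^\circ$ such that each $\mathcal C_i$ contains the ball of radius $\gamma\|A_i\|$ about $A_iG_iw^\circ$.

### 3.2 A Shared Feedback Policy for DistributedQP

We start from $w^0=0$, $y_i^0=0$, $\lambda_i^0=0$ and $s_i^0=\Pi_{\mathcal C_i}(0)$. Given penalties $\rho_i^k,\mu_i^k>0$ and a relaxation parameter $\alpha^k\in[1,2)$, one layer of DistributedQP has three steps.

1. **Local solves.** Compute
$$
x_i^{k+1}=\arg\min_x\ f_i(x)+\frac{\mu_i^k}2\Big|x-G_iw^k+\frac{y_i^k}{\mu_i^k}\Big|^2+\frac{\rho_i^k}2\Big|A_ix-s_i^k+\frac{\lambda_i^k}{\rho_i^k}\Big|^2 .
$$
Set $z_i^{k+1}=A_ix_i^{k+1}$, $\hat x_i=\alpha^kx_i^{k+1}+(1-\alpha^k)G_iw^k$ and $\hat z_i=\alpha^kz_i^{k+1}+(1-\alpha^k)s_i^k$.

2. **Projection and averaging.**
$$
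s_i^{k+1}=\Pi_{\mathcal C_i}\big(\hat z_i+\lambda_i^k/\rho_i^k\big),\qquad w^{k+1}=\Big(\sum_i\mu_i^kG_i^\top G_i\Big)^{-1}\sum_i\mu_i^kG_i^\top\hat x_i .
$$

3. **Dual updates.**
$$
\lambda_i^{k+1}=\lambda_i^k+\rho_i^k(\hat z_i-s_i^{k+1}),\qquad y_i^{k+1}=y_i^k+\mu_i^k(\hat x_i-G_iw^{k+1}).
$$

The inverted matrix is diagonal, so each coordinate is averaged over its own holders. With $\kappa=36d$, our policy is $\alpha^k=1$, $\mu_i^0=1$ and

$$
\boxed{\ \mu_i^k=\max\Big\{\mu_i^{k-1},\ \frac{\sqrt{|y_i^k|^2+|\lambda_i^k|^2/\kappa}}{3\sqrt\kappa}\Big\},\qquad \rho_i^k=\kappa\mu_i^k.\ } \tag{3}
$$

The output is $\bar w^K=\frac1K\sum_{k=1}^Kw^k$. Each node reads only its own multipliers and previous penalty. It needs no global aggregation and no knowledge of $N$, $\Delta$, $\gamma$, $w^\circ$ or $K$.

### 3.3 Convergence Guarantees

**Theorem 1 (Convergence under feedback).** *Under Assumption 1, policy (3) satisfies, for every $K\ge1$,*

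$$
\max\Big\{\sigma\operatorname{err}(\bar w^K),\ \ \frac{|F(\bar w^K)-F(w^*)|}N,\ \ \frac1N\sum_i\frac{\operatorname{dist}(A_iG_i\bar w^K,\mathcal C_i)}{\|A_i\|}\Big\}\le\frac{Cd(1+\mathcal E)}K .
$$

This includes equality constraints and, through its last two terms, linear programs. The proof is in Appendix A.

The classical Slater argument bounds the mean of the $m_i$ (see Nedić and Ozdaglar, 2009). That alone leaves a factor $\log N$ in $\mathcal E$. The next theorem, proved in Appendix B, removes it.

**Theorem 2 (Size-independent depth).** *Under Assumption 1, an instance with margin $\gamma$ and degree at most $\Delta\ge2$ satisfies*

$$
\mathcal E\le128\,\gamma^{-2}\ln(2\Delta).
$$

*Consequently, if $\sigma>0$, policy (3) achieves $\operatorname{err}(\bar w^K)\le\varepsilon$ on every such instance, of any size, whenever*

$$
K\ge\frac{Cd\ln\Delta}{\sigma\gamma^2\varepsilon}. \tag{4}
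$$

## 4 Lower Bounds on Depth

Let $\mathcal Q(\Delta,\gamma)$ denote the instances that satisfy Assumption 1 with $d=3$ and $\sigma=1$, and have margin $\gamma$ and degree at most $\Delta$.

### 4.1 Arbitrary Distributed Algorithms

A *$K$-round algorithm* computes each coordinate $\hat w_l$ from the nodes at distance less than $K$ from the holders of $l$. It sees their data and which variables they hold. It may use identifiers, shared randomness and the value of $N$, and its computation is unrestricted. This model includes $K$ layers of DeepDistributedQP with any node-local feedback.

**Theorem 3 (Near-optimality).** *There are absolute constants $c,\gamma_0>0$ with the following property. Let $\Delta\ge7$, $\gamma\le\gamma_0$ and $\Delta^{-c/\gamma}\le\varepsilon\le c$. If a $K$-round algorithm has $\mathbb E\operatorname{err}(\hat w)\le\varepsilon$ on every instance in $\mathcal Q(\Delta,\gamma)$, then*

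$$
K\ge\frac{c}{\ln(\gamma^{-1}\ln\Delta)}\cdot\frac{\ln\Delta}{\gamma^2\varepsilon}.
$$

In this range, no other architecture can improve on (4) by more than the displayed logarithm. The proof is in Appendix C.

### 4.2 Common Penalties

Call the penalties *common* if $\rho_i^k=\rho^k$ and $\mu_i^k=\mu^k$ for all $i$. Shared open-loop policies and global residual balancing both have this form. We measure the variation of a schedule by

$$
\Lambda=\prod_{k=1}^{K-1}\max\Big\{\frac{\rho^k}{\rho^{k-1}},\frac{\rho^{k-1}}{\rho^k},\frac{\mu^k}{\mu^{k-1}},\frac{\mu^{k-1}}{\mu^k}\Big\}.
$$

Constant penalties have $\Lambda=1$.

**Theorem 4 (Exponential separation).** *Run DistributedQP with common penalties and any $\alpha^k\in[1,2)$, all possibly chosen with full knowledge of the instance. Let $\hat w$ be any convex combination of $w^1,\dots,w^K$.*

*(a) For $\Delta\ge7$ and $\gamma\le\gamma_0$, some instance in $\mathcal Q(\Delta,\gamma)$ has $\operatorname{err}(\hat w)\ge10^{-4}$ whenever $K\Lambda\le\Delta^{c/\gamma}$.*

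*(b) For every integer $M\ge2$, some instance satisfying Assumption 1 with $d=2$, $\sigma=1$ and $\mathcal E\le C\ln M$ has $\operatorname{err}(\hat w)\ge1/256$ whenever $K\le M$, with no restriction on $\Lambda$.*

Policy (3) reaches any fixed accuracy in $O(\gamma^{-2}\log\Delta)$ layers in case (a), and in $O(\log M)$ layers in case (b). The proof is in Appendix D.

## 5 Generalization Bounds

Policy (3) also shows that the *labels* $w^*$ are approximately local. This gives guarantees for policies unrelated to (3).

**Setting.** Let $\hat w^\theta$ be the output of a $K$-round algorithm with parameters $\theta$ that uses neither identifiers nor $N$. DeepDistributedQP with any measurable shared policy is an example. For a distribution $\mathcal D$ of instances and a distribution $\mathcal P$ of parameters, let

$$
R_{\mathcal D}(\mathcal P)=\mathbb E_{\mathcal D}\,\mathbb E_{\theta\sim\mathcal P}\ \frac1N\sum_i\min\{1,|G_i(\hat w^\theta-w^*)|^2\}.
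$$

The *$r$-view* of a node records the data and shared variables of all nodes within distance $r$, up to renaming. Let $\tau_r(\mathcal D,\mathcal D')$ be the total variation distance between the laws of the $r$-view of a uniformly random node under the two distributions.

Fix $d$, $\sigma>0$ and $\mathcal E_0$, and put $B=Cd(1+\mathcal E_0)/\sigma$ with the constant of Theorem 1. Call a distribution *admissible* if its instances satisfy Assumption 1 and $\mathbb E\,\mathcal E\le\mathcal E_0$. By Theorem 2, margin $\gamma$ and degree $\Delta$ give admissibility with $\mathcal E_0=128\gamma^{-2}\ln(2\Delta)$ at every size.

**Theorem 5 (Generalization across sizes).** *Let $\mathcal S$ consist of $H\ge8$ independent instances from an admissible $\mathcal D$, and let the prior $\mathcal P_0$ be independent of $\mathcal S$. Write $R_{\mathcal S}$ for the empirical risk and set*

$$
U(\mathcal P)=\mathrm{kl}^{-1}\Big(R_{\mathcal S}(\mathcal P)\ \Big\|\ \frac{\mathrm{KL}(\mathcal P\|\mathcal P_0)+\ln(2\sqrt H/\delta)}H\Big),
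$$

*where $\mathrm{kl}^{-1}$ is the upper inverse of the Bernoulli relative entropy. With probability at least $1-\delta$, simultaneously for all $\mathcal P$, all admissible $\mathcal D'$ and all integers $r\ge K$,*

$$
\sqrt{R_{\mathcal D'}(\mathcal P)}\le\sqrt{U(\mathcal P)}+\sqrt{\tau_r(\mathcal D,\mathcal D')}+2\sqrt{B/r}. \tag{5}
$$

The proof, in Appendix E, needs no stability or continuity of the learned policy.

**Training on small grids.** Consider square grids with variables on the edges and margin $\gamma$. Suppose the node data are independent, with one fixed law at all interior nodes. A node farther than $r$ from the boundary has the same view distribution in every such grid. Hence $\tau_r\le4(r+1)/L$ between a grid of side $L$ and any larger grid. Taking

$$
r=\max\{K,\lceil B/\varepsilon\rceil\},\qquad L=\lceil r/\varepsilon\rceil
$$

makes both corrections in (5) $O(\sqrt\varepsilon)$. One polynomial training size therefore certifies all larger grids.

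## 6 Discussion

**Why does feedback help?** Each dual update is a penalty times a residual. A constant penalty $\mu$ must therefore accumulate residual of order $m/\mu$ to build a multiplier of size $m$. Raising every penalty slows the response to the costs. Policy (3) raises a penalty only where a large multiplier has appeared, so the accumulated residual grows only logarithmically.

**Limitations.** The guarantees concern averages over nodes and do not give exact feasibility. A positive margin excludes equality constraints, for which $\mathcal E$ must be bounded separately. Assumption 1 does not hold uniformly for unbounded Gaussian benchmarks. Policy (3) reads multipliers and averages its iterates, whereas the original architecture reads residuals and returns its last iterate. Theorem 5 is informative only for much larger training networks than those of Saravanos et al. (2025). We report no experiments.

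## 7 Conclusion and Future Work

Strongly convex network QPs with a feasibility margin can be solved at a depth independent of their size. A shared penalty rule inside DistributedQP nearly attains the best depth of any distributed algorithm, and the same locality transfers PAC-Bayes certificates between sizes. It remains open to close the logarithmic gap, to determine the depth for $\varepsilon<\Delta^{-c/\gamma}$, and to obtain the same rate for the last iterate.

## References

- Angluin, D. (1980). Local and global properties in networks of processors. *STOC*.
- Dinitz, M., Nazari, Y. (2017). Distributed distance-bounded network design through distributed convex programming. arXiv:1703.07417.
- Floréen, P., Hassinen, M., Kaasinen, J., Kaski, P., Musto, T., Suomela, J. (2011). Local approximability of max-min and min-max linear programs. *Theory Comput. Syst.* 49.
- He, B., Yang, H., Wang, S. (2000). Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.* 106.
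- He, B., Yuan, X. (2012). On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.* 50.
- Kapralov, M., Mitrović, S., Norouzi-Fard, A., Tardos, J. (2020). Space efficient approximation to maximum matching size from uniform edge samples. *SODA*.
- Kuhn, F., Moscibroda, T., Wattenhofer, R. (2016). Local computation: lower and upper bounds. *J. ACM* 63.
- Kuperman, H., Jung, M., Ghosh, R., Oshin, A., Theodorou, E. (2026). Deep-unfolded coordination. arXiv:2606.19920.
- Le, T., Weber, M. (2026). On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069.
- Lin, J., Goulart, P., Furieri, L. (2026). Learning over-relaxation policies for ADMM with convergence guarantees. arXiv:2604.26932.
- Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.
- Nedić, A., Ozdaglar, A. (2009). Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.* 19.
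- Oshin, A., Ghosh, R., Saravanos, A., Theodorou, E. (2025). Deep FlexQP: accelerated nonlinear programming via deep unfolding. arXiv:2512.01565.
- Rebeschini, P., Tatikonda, S. (2019). Locality in network optimization. *IEEE Trans. Control Netw. Syst.* 6.
- Saravanos, A., Kuperman, H., Oshin, A., Abdul, A., Pacelli, V., Theodorou, E. (2025). Deep distributed optimization for large-scale quadratic programming. *ICLR*. arXiv:2412.12156.
- Sherman, J. (2017). Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. *STOC*.
- Shin, S., Anitescu, M., Zavala, V. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32.
- Stellato, B., Banjac, G., Goulart, P., Bemporad, A., Boyd, S. (2020). OSQP: an operator splitting solver for quadratic programs. *Math. Program. Comput.* 12.
- Tseng, P., Bertsekas, D. (1993). On the convergence of the exponential multiplier method for convex programming. *Math. Program.* 60.
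- Wang, Z., Luo, Z., Wang, Y. (2026). Looped GNNs beyond fixed depth: graph size generalization and parameter-efficient adaptation. arXiv:2610.24112.
- Xu, Z., Taylor, G., Li, H., Figueiredo, M., Yuan, X., Goldstein, T. (2017). Adaptive consensus ADMM for distributed optimization. *ICML*.
- Yehudai, G., Fetaya, E., Meirom, E., Chechik, G., Maron, H. (2021). From local structures to size generalization in graph neural networks. *ICML*.
- Zaupa, A., Johansson, M. (2026). Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827.

## Appendix A. Proof of Convergence under Feedback

### A.1 Sketch of Proof

The ratio $\rho_i/\mu_i=\kappa$ keeps every primal iterate bounded. As a result, each penalty increase lowers a Lyapunov function. The averaged residual is logarithmic in the final penalty, and Young's inequality converts this logarithm into $\mathcal E$.

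We use the stacked variables

$$
a_i=(x_i,\sqrt\kappa z_i),\qquad u_i=(G_iw,\sqrt\kappa s_i),\qquad p_i=(y_i,\lambda_i/\sqrt\kappa).
$$

The dual update and the policy become

$$
p_i^{k+1}=p_i^k+\mu_i^k(a_i^{k+1}-u_i^{k+1}),\qquad \mu_i^k=\max\{\mu_i^{k-1},|p_i^k|/(3\sqrt\kappa)\}. \tag{6}
$$

Let $\mathcal U$ be the convex set of all $u$ with $w$ arbitrary and $s_i\in\mathcal C_i$. Steps 2 and 3 preserve $\sum_iG_i^\top y_i^k=0$ and make $\lambda_i^k$ normal to $\mathcal C_i$ at $s_i^k$. Hence $p^k$ is normal to $\mathcal U$ at $u^k$. Put $\Phi(a)=\sum_if_i(x_i)$ and $F^*=F(w^*)$. Bars denote averages over $k=1,\dots,K$. Every feasible $w$ has $|G_iw|\le|A_iG_iw|\le1$.

### A.2 Necessary Lemmas

**Lemma 1.** *For all $i$ and $k\ge1$,*

$$
|x_i^k|\le|z_i^k|\le5,\qquad \|w^k\|_\infty\le5,\qquad |u_i^k-u_i^*|^2\le5\kappa,\qquad \mu_i^k\le4\mu_i^{k-1}.
$$

*Proof.* Suppose $\|w^k\|_\infty\le5$, as holds for $k=0$. Drop the indices $i,k$ and let $\bar Q=Q+\mu I+\rho A^\top A$. Then

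$$
z^{k+1}=A\bar Q^{-1}(\mu Gw-y-q)+A\bar Q^{-1}A^\top(\rho s-\lambda).
$$

Since $\bar Q\succeq\rho A^\top A\succeq\rho I$, both $\|\bar Q^{-1/2}\|$ and $\|A\bar Q^{-1/2}\|$ are at most $\rho^{-1/2}$. By (6), $|y|+|\lambda|\le\sqrt{1+\kappa}\,|p|\le3\mu\sqrt{\kappa(1+\kappa)}$. Using $\mu\ge1$, $\rho=\kappa\mu$ and $5\sqrt d+1\le\sqrt\kappa$, we get

$$
|z^{k+1}|\le\frac{5\sqrt d\,\mu+1+\rho+|y|+|\lambda|}{\rho}\le\frac1{\sqrt\kappa}+1+3\sqrt{1+1/\kappa}<5 .
$$

Also $|x^{k+1}|\le|z^{k+1}|$, so averaging gives $\|w^{k+1}\|_\infty\le5$. This closes the induction. It follows that

$$
|u_i^k-u_i^*|^2\le(5\sqrt d+1)^2+4\kappa\le5\kappa,\qquad |a_i^k-u_i^k|^2\le100d+36\kappa\le81\kappa .
$$

By (6), $|p_i^k|\le12\sqrt\kappa\,\mu_i^{k-1}$, which gives the last claim. ∎

**Lemma 2.** $\ \Phi(\bar a)-F^*+\dfrac{2\kappa}K\sum_i\mu_i^K\le\dfrac{3\kappa N}K$.

*Proof.* Let $W=\operatorname{diag}(\mu_i^kI)$ and

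$$
V^k=\sum_i\big(\mu_i^k|u_i^k-u_i^*|^2+|p_i^k|^2/\mu_i^k\big).
$$

Let $\tilde V^{k+1}$ be the same expression at the new iterates with the old penalties. Write $\delta u=u^{k+1}-u^k$ and $\delta p=p^{k+1}-p^k$.

The point $a^{k+1}$ minimizes $\Phi(a)+\langle p^k,a\rangle+\frac12|a-u^k|_W^2$ over the subspace $\{z_i=A_ix_i\}$, which contains $u^*$. Convexity gives

$$
\Phi(a^{k+1})-F^*\le\langle p^{k+1}+W\delta u,\ u^*-a^{k+1}\rangle .
$$

Substitute $a^{k+1}=u^{k+1}+W^{-1}\delta p$ and use $\langle p^{k+1},u^*-u^{k+1}\rangle\le0$. The right side is at most

$$
\langle W\delta u,u^*-u^{k+1}\rangle-\langle p^{k+1},W^{-1}\delta p\rangle-\langle\delta u,\delta p\rangle
=\tfrac12(V^k-\tilde V^{k+1})-\tfrac12|\delta u+W^{-1}\delta p|_W^2 .
$$

If node $i$ now raises its penalty from $\mu$ to $\mu'$, then $|p_i^{k+1}|^2=9\kappa\mu'^2$. By Lemma 1, its term changes by

$$
(\mu'-\mu)\Big(|u_i^{k+1}-u_i^*|^2-\frac{|p_i^{k+1}|^2}{\mu\mu'}\Big)\le-4\kappa(\mu'-\mu).
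$$

Therefore

$$
2(\Phi(a^{k+1})-F^*)+4\kappa\sum_i(\mu_i^{k+1}-\mu_i^k)\le V^k-V^{k+1}.
$$

Since $|s_i^0-s_i^*|\le|s_i^*|\le1$, we have $V^0\le(1+\kappa)N$. Sum over $k<K$, and use convexity of $\Phi$ and $1+5\kappa\le6\kappa$. ∎

**Lemma 3.** *The averaged residual $r_i=|\bar a_i-\bar u_i|$ satisfies $r_i\le9\sqrt\kappa\,\ln(e\mu_i^K)/K$.*

*Proof.* Summation by parts in (6), with $p_i^0=0$, gives

$$
K(\bar a_i-\bar u_i)=\frac{p_i^K}{\mu_i^K}+\sum_{k=1}^K\frac{p_i^k}{\mu_i^k}\Big(\frac{\mu_i^k}{\mu_i^{k-1}}-1\Big).
$$

Each $p_i^k/\mu_i^k$ has norm at most $3\sqrt\kappa$. Each penalty ratio lies in $[1,4]$, where $t-1\le3\ln t$. Thus $Kr_i\le3\sqrt\kappa(1+3\ln\mu_i^K)$. ∎

### A.3 Proof of Theorem 1

Set $y_i^*=-\nabla f_i(G_iw^*)-A_i^\top\lambda_i^*$. By (2), $p^*$ is normal to $\mathcal U$ at $u^*$. Moreover $|p_i^*|\le2+2m_i$. Since $Q_i\succeq\sigma I$ and $\bar u\in\mathcal U$,

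$$
\frac\sigma2\sum_i|\bar x_i-G_iw^*|^2\le\Phi(\bar a)-F^*+\langle p^*,\bar a-u^*\rangle\le\Phi(\bar a)-F^*+\sum_i|p_i^*|r_i . \tag{7}
$$

The inequality $\ln t\le t-1$ implies $b\ln(e\mu)\le\mu+b\ln(1+b)$ for $b\ge0$ and $\mu\ge1$. Apply it with $b=9|p_i^*|/\sqrt\kappa\le3+3m_i$. Lemma 3 yields

$$
\sum_i|p_i^*|r_i\le\frac\kappa K\Big(\sum_i\mu_i^K+CN(1+\mathcal E)\Big). \tag{8}
$$

Combining (7), (8) and Lemma 2 gives

$$
\frac\sigma2\sum_i|\bar x_i-G_iw^*|^2+\frac\kappa K\sum_i\mu_i^K\le\frac{C\kappa N(1+\mathcal E)}K . \tag{9}
$$

In particular, $\sum_i\mu_i^K\le CN(1+\mathcal E)$. Lemma 2, (7) and (8) then give $|\Phi(\bar a)-F^*|\le C\kappa N(1+\mathcal E)/K$. Since $\ln(e\mu)\le\mu$ and $\ln^2(e\mu)\le2\mu$ for $\mu\ge1$, Lemma 3 also gives

$$
\sum_ir_i\le\frac{C\sqrt\kappa N(1+\mathcal E)}K,\qquad \sum_ir_i^2\le\frac{C\kappa N(1+\mathcal E)}{K^2}.
$$

Finally, $|G_i\bar w^K-\bar x_i|\le r_i$. The error bound follows from this and (9). The cost bound follows because $f_i$ is $\sqrt\kappa$-Lipschitz on the ball of radius $5\sqrt d$. The feasibility bound follows from $\operatorname{dist}(A_iG_i\bar w^K,\mathcal C_i)\le|A_iG_i\bar w^K-\bar s_i|\le2\|A_i\|r_i$. ∎

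## Appendix B. Proof of the Multiplier Entropy Bound

Put $\vartheta=1-\gamma/4$. We first localize the Slater argument.

**Lemma 4.** *If $t_i\ge0$ and $t_j\ge\vartheta t_i$ for all adjacent $i,j$, then $\sum_it_im_i\le(8/\gamma)\sum_it_i$.*

*Proof.* Let $e=w^*-w^\circ$, so $|G_ie|\le2$. Normality of $\lambda_i^*$ and Definition 1 give $\langle\lambda_i^*,A_iG_ie\rangle\ge\gamma m_i$.

Define $v_l=e_l\min\{t_j:j\text{ holds }l\}$. For a coordinate held by $i$, this minimum lies in $[\vartheta t_i,t_i]$. Hence $|G_iv|\le2t_i$ and $|G_iv-t_iG_ie|\le\gamma t_i/2$. It follows that

$$
\langle\lambda_i^*,A_iG_iv\rangle\ge\gamma t_im_i/2 .
$$

Take the inner product of (2) with $v$, and use $|\nabla f_i(G_iw^*)|\le2$. This gives $\frac\gamma2\sum_it_im_i\le4\sum_it_i$. ∎

**Proof of Theorem 2.** Constant weights give $\frac1N\sum_im_i\le8/\gamma$. Now let

$$
g_i=\ln(1+m_i),\qquad t_i=\max_j\vartheta^{\operatorname{dist}(i,j)}g_j,\qquad \nu=\frac{4\ln(2\Delta)}\gamma .
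$$

These weights satisfy the hypothesis of Lemma 4, and $t_i\ge g_i$. At most $\Delta^r$ nodes lie at distance $r$ from a given node, and $\Delta\vartheta^\nu\le1/2$. Thus

$$
\sum_it_i^\nu\le\sum_jg_j^\nu\sum_{r\ge0}(\Delta\vartheta^\nu)^r\le2\sum_jg_j^\nu .
$$

The function $m\mapsto\ln^\nu(e^\nu+m)$ is concave on $[0,\infty)$, and $e^\nu\ge8/\gamma$. Jensen's inequality gives

$$
\frac1N\sum_it_i\le\Big(\frac2N\sum_jg_j^\nu\Big)^{1/\nu}\le2\ln(e^\nu+8/\gamma)\le4\nu .
$$

By Lemma 4, $\mathcal E\le\frac1N\sum_it_im_i\le32\nu/\gamma$, which is the stated bound. Theorem 1 then gives (4). ∎

## Appendix C. Proof of the Lower Bound for Distributed Algorithms

### C.1 Sketch of Proof

We start from two graphs with identical local statistics but very different vertex covers, and stretch each covering constraint into a long chain. A margin in every link would normally let the chain go slack. To prevent this, one expensive variable controls the slack of all links. That variable sees the same statistics in both graphs, so it reveals nothing. Finally, we reduce the degrees by replacing variables with trees.

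### C.2 Necessary Lemmas

In a vertex-labeled graph, let $\chi_0(v)$ be the label of $v$. Let $\chi_{r+1}(v)$ consist of that label and the multiset of values $\chi_r$ at its neighbors. Call two graphs *$r$-equivalent* if they have the same multiset of values $\chi_r$.

We use two standard facts (see Angluin, 1980; Kuhn et al., 2016). The value $\chi_r(v)$ determines, and is determined by, the radius-$r$ ball about $v$ in the universal cover. Every finite graph has finite covering graphs of arbitrarily large girth.

The next construction follows Kapralov et al. (2020). We include its proof.

**Lemma 5.** *For each $\ell\ge1$ there are $\ell$-equivalent unlabeled graphs $\mathsf B_+,\mathsf B_-$ on $n\le(1000\ell+1)^{\ell+1}$ vertices, each with a set $P$ of at least $0.999n$ vertices, such that $P$ is perfectly matched in $\mathsf B_+$ and independent in $\mathsf B_-$.*

*Proof.* Put $J=1000\ell$. Start with $J+1$ disjoint stars with $J$ leaves each for $\mathsf B_-$. For $\mathsf B_+$, take a clique on $J+1$ vertices and a disjoint perfect matching on $J(J+1)$ vertices. These graphs are 1-equivalent. Let $P$ be their vertices of degree one.

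Suppose the current graphs are $r$-equivalent and have exactly two degrees $d_1<d_2$, with at least half of the vertices of degree $d_1$. In each case, take $J$ copies of the graph and add $d_2-d_1$ new vertices, each joined to every vertex of degree $d_1$. All old vertices now have degree $d_2$, and the new ones have a common larger degree. The degree hypothesis is preserved.

We claim that for $1\le j\le r+1$, the new value $\chi'_j$ at an old vertex is a function of its former value $\chi_{j-1}$, and all new vertices have one value of $\chi'_j$. Both the function and the value are the same in the two graphs.

For $j=1$ this follows from the degrees. Suppose it holds for some $j\le r$. At an old vertex, $\chi'_{j+1}$ is determined by its former degree and the values $\chi_{j-1}$ at its former neighbors, hence by $\chi_j$. At a new vertex, it is determined by the multiset of former values $\chi_j$, which agrees in the two graphs. This proves the claim, so the new graphs are $(r+1)$-equivalent.

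Perform this step $\ell-1$ times, replacing $P$ by its copies. No edge is added inside $P$. At the end, $|P|=J^\ell(J+1)$ and $n\le(J+1)^{\ell+1}$, so $|P|/n\ge1-\ell/J$. ∎

For the degree reduction, set

$$
\eta=24\gamma\le1/16,\qquad D=\lfloor(\Delta-3)/2\rfloor,\qquad h=\lfloor1/(4\eta)\rfloor .
$$

A *copy tree* is a rooted tree of variables in $[0,1]$, with height at most $h$ and at most $D$ children per vertex. Each edge $\{w,w'\}$ is a node with the constraints $w\ge(1-\eta)w'$ and $w'\ge(1-\eta)w$. Since $(1-\eta)^{2h}\ge1/2$, any two variables of a copy tree are within a factor two at every feasible point.

### C.3 Proof of Theorem 3

**Construction.** Fix integers $\ell\ge3$ and $L\ge1/\eta$, and take either graph of Lemma 5. Introduce a variable $x_v$ for each vertex and one further variable $t$. Call these the *hubs*. For each edge $e$ and endpoint $v$, introduce variables $\xi_{e,v,1},\dots,\xi_{e,v,L}$, and write $\xi_{e,v,0}=x_v$. Create one node for each constraint

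$$
\xi_{e,v,j}\le\xi_{e,v,j-1}+\eta t\quad(1\le j\le L),\qquad \xi_{e,u,L}+\xi_{e,v,L}\ge1\quad(e=uv). \tag{10}
$$

Call the first kind *links*. Form the bipartite incidence graph of variables and nodes, labeled by kind and by the index $j$. Put $R=2\ell L+3$ and pass to a covering graph of girth greater than $2R+1$. By taking disjoint copies, we use the same number $M$ of sheets for $\mathsf B_+$ and $\mathsf B_-$.

Next set

$$
a=3nL,\qquad b=\lceil36\eta L\rceil\,an,
$$

and assume for now that $b\le D^h$. Replace each copy of an $x_v$ by a fixed copy tree with $a$ edges, and each copy of $t$ by one with $b$ edges. Assign the occurrences of each hub to distinct variables of its tree, uniformly at random and independently between hubs. There is room, since $x_v$ has fewer than $n$ occurrences and $t$ has fewer than $n^2L$. Assign node and variable identifiers uniformly at random, and order the variables within each node by identifier.

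Every node restricts its variables to $[0,1]$ and has cost $\sum_j(x_j+x_j^2/2)$ over them. Both networks have the same numbers of nodes and variables, with

$$
N\le M(b+2an)\le39\eta L\cdot Man. \tag{11}
$$

**Membership in the class.** A tree variable has at most $D+2$ holders and a chain variable has two. The degree is therefore at most $2D+3\le\Delta$.

Each $A_i$ consists of identity rows and at most two further rows, and $\|A_i\|\le3$. Close the open side of each further row at $4$ or $-4$. At the point with all variables equal to $3/4$, every row has slack at least $3\eta/4$ on both sides. Each $\mathcal C_i$ lies in the ball of radius 6.

Dividing the variables by 6 and the cost by 36 now gives an instance in $\mathcal Q(\Delta,\gamma)$. This divides errors by 36, so we continue in the original units.

**The solutions differ.** Let $S(w)$ be the mean of all variables in the $x$-trees, and $T(w)$ the mean over the $t$-trees. Setting one $x$-tree and its attached chain variables to 1 costs at most $\frac32(2a+n(2L+1))\le\frac92a$.

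For $\mathsf B_-$, do this for all copies of vertices outside $P$, and set everything else to zero. This point is feasible because $P$ is independent. Every feasible point costs at least $Man\,S(w)$, so

$$
S(w^*)\le0.0045\qquad\text{for }\mathsf B_- . \tag{12}
$$

For $\mathsf B_+$, do it for all vertices and keep the $t$-trees at zero. The optimal cost is thus at most $\frac92Man$, which gives $T(w^*)\le9an/(2b)\le1/(8\eta L)$.

Sum (10) along the $M|P|/2$ lifted edges of the matching. Each $x$-tree occurs at most once, and each $t$-tree occurs exactly $|P|L$ times. Each occurrence is at most twice the mean of its tree. Therefore

$$
\frac{M|P|}2\le2Mn\,S(w^*)+2\eta M|P|L\,T(w^*),
$$

and hence

$$
S(w^*)\ge\frac{|P|}{8n}\ge0.1248\qquad\text{for }\mathsf B_+ . \tag{13}
$$

Both bounds hold for every outcome of the random choices.

**The views agree.** Before lifting, and without $t$, the incidence graph is the base graph with each edge replaced by a symmetrically labeled path of length $4L+2$. We have $R\le(\ell-1)(4L+2)$. Thus $\chi_\ell(v)$ determines the multiset of values $\chi_R$ on the half-paths at $v$. The two subdivided graphs are therefore $R$-equivalent.

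Joining $t$ to all links preserves this equivalence. Indeed, by induction on $j\le R$, each new value $\chi'_j$ is the same function of the former $\chi_j$ in both graphs, and $t$ has the same value in both.

In the covering graphs, radius-$R$ balls are trees, so they have identical statistics. Map each tree edge of the final network to its hub. Adjacent nodes then map to vertices at distance at most two. For $K\le\ell L$, everything the algorithm sees from a variable is thus determined by the corresponding radius-$R$ ball and the random choices in it. Its law, for a uniformly random $x$-tree variable, is the same in both networks. Hence $\mathbb E\,S(\hat w)$ is the same in both.

By (12) and (13), $|\mathbb E(S(\hat w)-S(w^*))|\ge0.06$ for one of the networks. Jensen's inequality and (11) show that some realization satisfies, after normalization,

$$
\mathbb E\operatorname{err}(\hat w)\ge\frac{0.06^2}{36}\cdot\frac{Man}N\ge\frac{c_1}{\gamma L}\qquad\text{if }K\le\ell L, \tag{14}
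$$

where $c_1>0$ is absolute.

**Choice of parameters.** Let $\Gamma=\gamma^{-1}\ln\Delta$. Then $\ln(D^h)\ge c_2\Gamma$ for an absolute $c_2>0$. For a small absolute $c_3>0$, take

$$
L=\lfloor c_1/(2\gamma\varepsilon)\rfloor,\qquad \ell=\lfloor c_3\Gamma/\ln\Gamma\rfloor,\qquad e^{-c_3\Gamma}\le\varepsilon\le c_3 .
$$

If $c_3$ and then $\gamma_0$ are small enough, we have $L\ge1/\eta$, $\ell\ge3$, $\ln L\le2c_3\Gamma$ and $\ln n\le4c_3\Gamma$. It follows that $b\le7n^2L^2\le e^{c_2\Gamma}\le D^h$, as required. The right side of (14) exceeds $\varepsilon$. Therefore $K>\ell L\ge c\,\Gamma/(\gamma\varepsilon\ln\Gamma)$. ∎

## Appendix D. Proof of the Lower Bounds for Common Penalties

**Proof of Theorem 4(a).** Take a complete $D$-ary copy tree of height $h$, with cost $|x|^2/2$ at each edge node. Add a node that holds only the root variable, with constraint $x\in[1/2,1]$ and cost $(x-1/2)^2/2$. The normalization of Appendix C places this instance in $\mathcal Q(\Delta,\gamma)$ and commutes with the iteration. In the original units, every coordinate of $w^*$ is at least $1/4$. Also $N\ge D^h$.

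Here we use the unscaled variables $a=(x,z)$, $u=(Gw,s)$ and $p=(y,\lambda)$, with $W=\operatorname{diag}(\mu^kI,\rho^kI)$. Let $\mathcal R=2\operatorname{prox}-I$, where the proximal map is that of $\Phi$ on $\{z_i=A_ix_i\}$ in the metric $W$. One layer gives

$$
u^{k+1}+W^{-1}p^{k+1}=\Big(1-\frac{\alpha^k}2\Big)(u^k+W^{-1}p^k)+\frac{\alpha^k}2\,\mathcal R(u^k-W^{-1}p^k). \tag{15}
$$

The map $\mathcal R$ is nonexpansive. It fixes the minimizer $e$ of $\Phi$, which equals $(1/2,1/2)$ at the added node and zero elsewhere. Note that $|e-u^0|_W=\sqrt{\mu^k}/2$.

Define $\psi_k=|u^k-u^0+W^{-1}p^k|_W/\sqrt{\mu^k}$. Expanding,

$$
\psi_k^2=\sum_i|G_iw^k|^2+\frac{\rho^k}{\mu^k}|s^k-s^0|^2+\frac{2\langle p^k,u^k-u^0\rangle}{\mu^k}+\frac{|y^k|^2}{(\mu^k)^2}+\frac{|\lambda^k|^2}{\rho^k\mu^k}.
$$

All terms are nonnegative, because $p^k$ is normal to $\mathcal U$ at $u^k$ and $u^0\in\mathcal U$. In particular, $|u^k-u^0-W^{-1}p^k|_W\le\sqrt{\mu^k}\,\psi_k$.

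Since $|\mathcal R(v)-u^0|_W\le|v-u^0|_W+2|e-u^0|_W$, step (15) increases $\psi$ by at most 1. The subsequent change of penalties multiplies $\psi$ by at most the corresponding factor of $\Lambda$. As $\psi_0=0$, we obtain $\sum_i|G_iw^k|^2\le(K\Lambda)^2$ for $k\le K$. Hence

$$
\sqrt{\operatorname{err}(\hat w)}\ge\frac14-\frac{K\Lambda}{\sqrt N}.
$$

If $K\Lambda\le D^{h/2}/8$, the normalized error is at least $1/(64\cdot36)>10^{-4}$. Finally, $D^{h/2}/8\ge\Delta^{c/\gamma}$ for $\gamma\le\gamma_0$. ∎

**Proof of Theorem 4(b).** Let $\beta=1/16$. Attach to a root variable $M$ paths of $M$ edges each, and $M^3$ pendant edges. Put $\beta_e=\beta/M$ on path edges and $\beta_e=0$ on pendant edges. Each edge is a node holding its parent and child variables, with

$$
A_e=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad \mathcal C_e=[-\tfrac12,\tfrac12]\times\{\sqrt2\beta_e\}.
$$

One further node holds the root, with $A=1$ and $\mathcal C=\{\beta\}$. All costs are $|x|^2/2$, and $N=1+M^2+M^3$.

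The unique feasible point equals $\beta$ at the root and the pendant leaves, and rises to $3\beta$ along each path. The first row of each $A_e$ is inactive. By (2), the size of an edge multiplier is $\sqrt2$ times the sum of $\partial F/\partial w_v$ over the variables below that edge. This is $O(M)$ on path edges and $O(1)$ on pendant edges. The remaining multiplier is $O(N)$. Thus $\mathcal E=O(\ln M)$.

Suppose the coordinates of $w$ held by a node have vanished through layer $k$. In the orthonormal coordinates $A_ix$, its updates decouple. The interval coordinate stays zero. The equality coordinate follows a linear recursion whose coefficients are the same at all nodes. Hence, for one scalar $\omega_k$, such an edge node has $x_e^{k+1}=\omega_k\beta_e(-1,1)$, and the root node has $x^{k+1}=\omega_k\beta$.

These local copies sum to zero at every variable except the far ends of the paths. The averaging weights are equal, so induction gives $w_v^k=0$ whenever $k$ is at most the tree distance from $v$ to those ends. For $K\le M$, the output therefore vanishes at the root and all pendant leaves. Consequently $\operatorname{err}(\hat w)\ge2\beta^2M^3/N\ge\beta^2$. ∎

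## Appendix E. Proof of the Generalization Bound

For a loss in $[0,1]$ and $H\ge8$, the PAC-Bayes theorem of Maurer (2004) states that $R_{\mathcal D}(\mathcal P)\le U(\mathcal P)$ for all $\mathcal P$, with probability at least $1-\delta$. The rest of the argument is deterministic.

Define $\tilde R_{\mathcal D}(\mathcal P)$ as $R_{\mathcal D}(\mathcal P)$, with $w^*$ replaced by the output $\bar w^r$ of policy (3). Since $r\ge K$, the summand of node $i$ is now a $[0,1]$-valued function of $\theta$ and the $r$-view of $i$. Thus

$$
\tilde R_{\mathcal D'}(\mathcal P)\le\tilde R_{\mathcal D}(\mathcal P)+\tau_r(\mathcal D,\mathcal D').
$$

The function $\min\{1,|x-x'|\}$ is a metric. Minkowski's inequality and Theorem 1 therefore give

$$
\Big|\sqrt{R_{\mathcal D}(\mathcal P)}-\sqrt{\tilde R_{\mathcal D}(\mathcal P)}\Big|\le\sqrt{\mathbb E_{\mathcal D}\operatorname{err}(\bar w^r)}\le\sqrt{B/r},
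$$

and likewise for $\mathcal D'$. Combining these inequalities proves (5). ∎
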